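# THE PRICE OF STRONG ERROR CONTROL FOR MULTIPLE TESTING IN THE DEPENDENT CASE

Claude

*Autonomous unpublished manuscript*

Multiple testing procedures that build correlation into their test statistics can be much more powerful than those based on marginal $P$-values. Their error rates, however, are usually small only on part of the parameter space. For normal means with known covariance, we convert an arbitrary procedure into an admissible one whose expected number of type I errors is at most $\alpha$ at every parameter point. Suppose that the original procedure makes few type I errors at a point with $s$ positive means of standardized size at least $a$, whose statistics are weakly dependent. Then the conversion loses at most $1-\Phi(2a-\sqrt{2\log s})+o(1)$ in average power there, whatever the procedure and however many hypotheses are tested. A matching bound shows that this loss cannot be reduced. Applications include sharp thresholds for regression and for change points.

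**1. Introduction.** Multiple testing procedures (MTPs) for correlated data are of two broad kinds. Those of Holm (1979) and Westfall and Young (1993) compare marginal statistics with critical values. They control the familywise error rate (FWER) strongly, that is, at every parameter point. Procedures of the second kind use the other coordinates to remove noise from each statistic. This can lower the size at which an effect becomes detectable [see Hall and Jin (2010) and Ji and Jin (2012)], but the guarantees then depend on sparsity or other structure in the means.

The maximum residual down (MRD) method of Cohen, Sackrowitz and Xu (2009) is of the second kind. Its authors evaluate procedures by their expected numbers of type I and type II errors, and they prove that MRD is admissible. In their Section 7 they state that its constants can be chosen to give strong FWER control, but that this would forfeit the gain from correlation.

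In fact, no choice of constants gives strong control in general. Take four variables with common correlation $1/2$ and means $(0,t,t,t)$. The means of the first stage residuals are proportional to $t(-3,2,2,2)$. As $t\to\infty$, two-sided MRD therefore rejects the one true hypothesis with probability tending to one. The recent calibration of Ghosh and Chakrabarti (2026) does not claim formal error control. The question behind the remark remains: does strong error control, by any method, force us to give up the gain?

Several lines of work bear on this. Meinshausen, Maathuis and Bühlmann (2011) show that the Westfall–Young method is asymptotically optimal among rules that threshold marginal $P$-values. Rosset et al. (2022) and Dubey and Huo (2026) compute optimal FWER procedures in exchangeable problems. Abraham, Castillo and Roquain (2024) find sharp boundaries under independence. Knockoffs [Barber and Candès (2015), Janson and Su (2016)] attach error control to flexible statistics. Ke, Liu and Ma (2020) ask how much power such methods lose relative to the underlying selector, and they answer for particular selectors and designs. Splitting the data [Wasserman and Roeder (2009), Rasines and Young (2023)] accommodates any selector, but it degrades the selector's input and still pays a Bonferroni correction for the selected set.

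Closest to our construction is that of Sengupta and Janson (2026). They obtain exact FWER control in the linear model from data-dependent weights, and they show by simulation that weights based on the lasso gain power.

Our goal is to answer the question for all procedures at once. We start from any base procedure and construct what we call its shift weighted Bonferroni (SWB) version. Let $s$ be the number of nonzero means, let $a$ be their smallest standardized size, and put $L=\sqrt{2\log s}$. The results are as follows.

(1) For every covariance matrix, SWB is admissible and its expected number of type I errors is at most $\alpha$ everywhere. It requires no knowledge of $s$ or $a$.

(2) At nonnegative mean vectors where the base procedure makes few type I errors, SWB loses at most $1-\Phi(2a-L)+o(1)$ in average power. Only the statistics with nonzero means need be weakly dependent. No continuity or stability of the base procedure is assumed.

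(3) No procedure with the error control in (1) has power above $\Phi(2a-L)+o(1)$ when these means equal $a$, even one designed for that very point. So strong control is asymptotically free above $a=L/2$, and it rules out full power below.

(4) For means of mixed signs, control is free above $L/\sqrt2$. It is free above $L/2$ if the base procedure rarely errs in sign.

(5) For false discovery rate (FDR) control, a related conversion is free under every covariance matrix as soon as $a\to\infty$.

The power results are asymptotic and the covariance is known throughout. For mixed signs without the extra condition in (4), we do not determine the best threshold. We show that it lies between $L/\sqrt3$ and $L/\sqrt2$.

Section 2 defines the method, and Section 3 proves error control and admissibility. Section 4 contains the main power theorem and Section 5 the matching bound. Section 6 treats MRD, change points and treatments vs. control. Section 7 concerns the FDR. The longer proofs are in the Appendix.

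**2. SWB method.** Let $\mathbf X\sim N_M(\boldsymbol\mu,\Sigma)$, where $\Sigma=(\sigma_{ij})$ is known and positive definite, and is scaled to have unit diagonal. We consider the one-sided problem

$$H_i:\mu_i\le0\quad\text{vs.}\quad K_i:\mu_i>0,\tag{2.1}$$

and the two-sided problem

$$H_i:\mu_i=0\quad\text{vs.}\quad K_i:\mu_i\ne0.\tag{2.2}$$

An MTP $\phi$ rejects $H_i$ with probability $\phi_i(\mathbf x)$. Write $v(\phi,\boldsymbol\mu)$ for its expected number of type I errors, which bounds its FWER. With $A=\{i:\mu_i\neq0\}$ and $s=|A|$, its average power is

$$\Pi(\phi,\boldsymbol\mu)=s^{-1}\sum_{i\in A}E_{\boldsymbol\mu}\phi_i(\mathbf X).$$

Put $\bar\Phi=1-\Phi$, and recall that $\bar\Phi(z)\le e^{-z^2/2}$ for $z\ge0$.

Let $\mathbf g_i$ be the $i$th column of $\Sigma$. The lines $\mathbf x+r\mathbf g_i$ are the ones along which Cohen, Sackrowitz and Xu study admissibility. The vector $\mathbf S_i=\mathbf X-X_i\mathbf g_i$ is constant on each such line and is independent of $X_i$.

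The density of $N(\boldsymbol\mu-r\mathbf g_i,\Sigma)$ relative to $N(\boldsymbol\mu,\Sigma)$ is $\exp\{-r(x_i-\mu_i)-r^2/2\}$. Hence, for $f\geq0$ and real $r$,

$$E\big[f(\mathbf X+r\mathbf g_i)e^{-rX_i-r^2/2}\big]=e^{-r\mu_i}Ef(\mathbf X).\tag{2.3}$$

Consider first (2.1), and fix a base procedure $\phi$. For $r>0$ and $c\ge0$, define

$$V_j^{r,c}(\mathbf x)=\phi_j(\mathbf x+r\mathbf g_j)\,1\{x_j+r>c\}\,e^{-rx_j-r^2/2},\qquad V^{r,c}=\sum_{j=1}^MV_j^{r,c}.\tag{2.4}$$

By (2.3),

$$EV^{r,c}(\mathbf X)=\sum_je^{-r\mu_j}E\big[\phi_j(\mathbf X)1\{X_j>c\}\big].\tag{2.5}$$

Thus $V^{r,c}$ estimates a count of rejections in which zero means have weight one and positive means are discounted exponentially. A different estimate of the number of false selections is given by Luo, Fithian and Lei (2024).

With $0/0=0$, set

$$\psi_i=\sum_{k\ge1}\frac1{2k(k+1)}\left(\frac{V_i^{\sqrt k,0}}{V^{\sqrt k,0}}+\frac{V_i^{\sqrt k,\sqrt k}}{V^{\sqrt k,\sqrt k}}\right),\qquad w_i=\int\psi_i(\mathbf S_i+z\mathbf g_i)\,d\Phi(z).\tag{2.6}$$

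Note that $\sum_i\psi_i\le1$. The SWB procedure at level $\alpha\in(0,1)$ is

$$\delta_i(\mathbf X)=1\{\bar\Phi(X_i)\le\alpha w_i\}.\tag{2.7}$$

The passage from $\psi_i$ to $w_i$ is the co-sufficient weighting of Sengupta and Janson (2026). It is related to conditional calibration [Fithian and Lei (2022), Luo, Fithian and Lei (2022)]. The choice (2.4) and the power theory are the new ingredients.

For (2.2), let $\phi_i^+$ and $\phi_i^-$ be the probabilities that the base procedure rejects $H_i$ and declares a positive or a negative sign. If it declares no signs, put $\phi^+=\phi^-=\phi$. Construct $\delta^+$ from $\phi^+$ at level $\alpha/2$. Construct $\delta^-$ in the same way from the data $-\mathbf X$ and the base $\mathbf x\mapsto\phi^-(-\mathbf x)$. The two-sided SWB test is $\delta_i=\delta_i^++\delta_i^-$. For procedures that declare signs, $\Pi$ counts only rejections with the correct sign.

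**3. Error control and admissibility of SWB.** Call $\int\chi(\mathbf S_i+z\mathbf g_i)\,d\Phi(z)$ the conditional size of a test $\chi$ of $H_i$.

LEMMA 3.1. *Let $\delta_i$ be given by (2.7). If $\chi$ has conditional size at most $\alpha w_i$, then $E\chi\le E\delta_i$ whenever $\mu_i\ge0$. If its conditional size equals $\alpha w_i$, then $E\chi\ge E\delta_i$ whenever $\mu_i\le0$.*

PROOF. Given $\mathbf S_i$, we have $X_i\sim N(\mu_i,1)$, and $\delta_i$ is the upper tail test of size $\alpha w_i$. Apply the Neyman–Pearson lemma conditionally. □

THEOREM 3.1. *For every $\Sigma$ and every base procedure, in either problem, $v(\delta,\boldsymbol\mu)\le\alpha$ for all $\boldsymbol\mu\in\mathbb R^M$. Each $\delta_i$ is admissible, so SWB is admissible for the vector of individual testing risks.*

PROOF. Lemma 3.1 with $\chi=\alpha\psi_i$ gives $E\delta_i\le\alpha E\psi_i$ when $\mu_i\le0$. Sum over $i$. In the two-sided case each half contributes at most $\alpha/2$.

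In (2.1), suppose that a test $\chi$ has risk nowhere larger than that of $\delta_i$. By continuity, the two power functions agree on $\{\mu_i=0\}$. There $\mathbf S_i$ is complete, so the conditional sizes agree almost everywhere. Lemma 3.1 now shows that the risks are equal.

In (2.2), a test is admissible if its acceptance region meets almost every line parallel to $\mathbf g_i$ in an interval [Matthes and Truax (1967); see Lemma 3.1 of Cohen, Sackrowitz and Xu (2009)]. This holds because both weights are constant on each line. □

**4. Power of SWB.** The weights evaluate the base procedure far from the observed data, where it might behave arbitrarily. Two facts overcome this. First, lowering one randomly chosen signal by less than $L$ is hard to notice. Second, the downward shift in the weight cancels the upward shift in (2.4).

Let $\lambda$ be the largest eigenvalue of $\Sigma_A$, the covariance matrix of $(X_i)_{i\in A}$.

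LEMMA 4.1. *Let $A$ be any set of $s$ indices, and let $r,b>0$. There is a function $\Lambda(\mathbf X)\ge0$ such that, for all $0\le f\le1$,*

$$s^{-1}\sum_{i\in A}Ef(\mathbf X-r\mathbf g_i)\le E[\Lambda f(\mathbf X)]+\bar\Phi(b-r).$$

*Moreover, $E\Lambda=\Phi(b-r)$ and*

$$E\Lambda^2\le s^{-2}\sum_{i,j\in A}\min\{e^{r^2\sigma_{ij}},e^{b^2/2}\}\le e+\lambda r^4e^{b^2/2}/s.\tag{4.1}$$

PROOF. See Appendix. □

LEMMA 4.2. *Let $k\geq1$ be an integer, $r=\sqrt k$, $c\in\{0,r\}$, $h\ge c$ and $t\ge0$. Put $K=\alpha e^{th}/\{2k(k+1)\}$ and*

$$\chi_i(\mathbf x)=\phi_i(\mathbf x)\,1\{x_i>h,\ V^{r,c}(\mathbf x-r\mathbf g_i)\le K\}.$$

*If $\mu_i\ge0$, then*

$$E\delta_i(\mathbf X)\ge E\chi_i(\mathbf X-t\mathbf g_i)\ge E\chi_i(\mathbf X)-t/2.\tag{4.2}$$

*Also, for any set $A$ of $s$ indices and any $a,b>0$,*

$$s^{-1}\sum_{i\in A:\,\mu_i\ge a}E(\phi_i-\chi_i)\le\bar\Phi(a-h)+\bar\Phi(b-r)+\left\{\Big(e+\frac{\lambda k^2e^{b^2/2}}s\Big)\frac{EV^{r,c}}K\right\}^{1/2}.\tag{4.3}$$

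PROOF. See Appendix. □

Through Section 6 we consider sequences of problems with $s\to\infty$ and $\alpha$ fixed. All of $M,\Sigma,\boldsymbol\mu,a$ and $\phi$ may vary with $s$. Call a nonnegative sequence *tame* if it is at most $e^{o(L)}$. Constants and powers of $\log s$ are tame. Since the sequences are arbitrary, the conclusions hold uniformly over any class on which the assumptions hold uniformly.

THEOREM 4.1. *Suppose that the nonzero means are all at least $a>0$, and that $\lambda$ and $v(\phi,\boldsymbol\mu)$ are tame. Then, in either problem,*

$$\Pi(\delta,\boldsymbol\mu)\ge\Pi(\phi,\boldsymbol\mu)-\bar\Phi\big(2a-\sqrt{2\log s}\big)-o(1).$$

PROOF. It suffices to treat (2.1), since the result then applies to $\delta^+$. Passing to subsequences, assume that $2a-L\to u\in(-\infty,\infty]$. The case $u=-\infty$ is trivial. Replacing $a$ by $\min(a,L)$ does not change $u$.

Take $k=\lceil(\log s)^2/a^2\rceil$ and $r=\sqrt k$. Then $k=O(L^2)$, $se^{-ra}\le1$ and

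$$L-r=\frac{L(2a-L)}{2a}+o(1)\to u.$$

By (2.5), $EV^{r,0}\le v(\phi,\boldsymbol\mu)+1$, which is tame.

Fix $\varepsilon>0$, and use Lemma 4.2 with $c=0$, $h=L/4$, $t=\varepsilon$ and $b=L-\varepsilon$. The first term on the right of (4.3) tends to zero. So does the third, because $e^{b^2/2}/s=e^{-\varepsilon L+\varepsilon^2/2}$ and $1/K$ is $e^{-\varepsilon L/4}$ times a tame factor. Together with (4.2), this gives

$$\limsup\{\Pi(\phi,\boldsymbol\mu)-\Pi(\delta,\boldsymbol\mu)\}\le\bar\Phi(u-\varepsilon)+\varepsilon/2.$$

Let $\varepsilon\downarrow0$. □

For means of mixed signs, we measure the sign errors of the base procedure by

$$W=\sum_{j\in A}e^{L|\mu_j|}E\big[\phi_j^{-\operatorname{sgn}\mu_j}(\mathbf X)\,1\{\mu_jX_j<0\}\big].$$

THEOREM 4.2. *In (2.2), suppose that $|\mu_i|\ge a$ on $A$, and that $\lambda$ and $v(\phi,\boldsymbol\mu)$ are tame. Then $\Pi(\delta,\boldsymbol\mu)\ge\Pi(\phi,\boldsymbol\mu)-o(1)$ under either of the following conditions:*

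(i) *$a-L/\sqrt2\to\infty$;*

(ii) *$a-L/2\to\infty$ and $W$ is tame.*

PROOF. See Appendix. □

REMARK 4.1. Both proofs allow $1/\alpha$ to be tame. We may therefore average the weights obtained from a tame number of base procedures, such as MRD with many different sets of constants. The resulting procedure satisfies Theorem 3.1. It also obeys the power bounds relative to whichever base procedures meet the assumptions at the true $\boldsymbol\mu$.

REMARK 4.2. The series (2.6) can be stopped at $k=\lceil3\log M\rceil$ without affecting the theorems. An evaluation of $\psi_i$ then takes $O(M\log M)$ runs of the base procedure, and $w_i$ is a one-dimensional integral.

**5. The matching bound and its interpretation.** The next theorem applies to every procedure, including randomized ones and ones chosen with $\boldsymbol\mu$ in mind.

THEOREM 5.1. *Suppose that $0<|\mu_i|\le a$ on $A$ and that $\lambda$ is tame. In either problem, if $\sup_{\boldsymbol\mu'\in\mathbb R^M}v(\phi,\boldsymbol\mu')$ is tame, then*

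$$\Pi(\phi,\boldsymbol\mu)\le\Phi(2a-L)+o(1).$$

*If instead $\phi$ has FWER at most $\alpha$ on $\mathbb R^M$, then*

$$\Pi(\phi,\boldsymbol\mu)\le\alpha+(1-\alpha)\Phi(2a-L)+o(1).$$

PROOF. See Appendix. □

The extra $\alpha$ reflects the rule that ignores the data and rejects everything with probability $\alpha$.

Now let $\Theta$ be any class of nonnegative vectors having $s$ nonzero entries, each at least $a$. Assume that some member has all its nonzero entries equal to $a$, and that $\lambda$ is uniformly tame on $\Theta$. Let $\Pi_\Theta$ be the supremum of $\inf_{\boldsymbol\mu\in\Theta}\Pi(\phi,\boldsymbol\mu)$ over procedures with $v\le\alpha$ on $\Theta$. Let $\Pi^*$ be the same supremum when $v\le\alpha$ is required on all of $\mathbb R^M$.

COROLLARY 5.1. *We have*

$$\Pi_\Theta-\bar\Phi(2a-L)-o(1)\le\Pi^*\le\min\{\Pi_\Theta,\Phi(2a-L)\}+o(1).$$

*In particular, $\Pi^*\to1$ if and only if $\Pi_\Theta\to1$ and $2a-L\to\infty$. Whenever $\Pi_\Theta\to1$, we have $\Pi^*=\Phi(2a-L)+o(1)$, and admissible procedures attain this value.*

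PROOF. Combine Theorems 3.1, 4.1 and 5.1. □

So the price of being valid outside $\Theta$ is governed by $s$ and $a$ alone. The geometry of $\Theta$, the number of hypotheses and the correlations involving the nulls enter only through $\Pi_\Theta$.

The factor $1/2$ has an informal explanation in the sign symmetry familiar from knockoffs. A collection of nulls large enough to produce an observation near $a$ also produces one near $-a$. The lowest of the $s$ signals falls near $a-L$. The nulls can hide among the signals only if $a-L<-a$.

REMARK 5.1. Some condition on signs is needed in Theorem 4.2(ii). Let $\Sigma=I$, $M=s$ and $\mu_i=\pm a$. Rejecting everything makes no errors on this class. Yet if $a\le(1-\varepsilon)L/\sqrt3$, every procedure with strong FWER control has power at most $\alpha+o(1)$ for some choice of signs. This is verified in the Appendix.

**6. MRD, change point and treatments vs. control models.** We first return to MRD. At each stage it standardizes the residual of every remaining variable given the other remaining variables. If the largest absolute residual reaches the constant for that stage, the corresponding hypothesis is rejected and the variable is removed. Otherwise the procedure stops. We use Holm's constants $C_k=\bar\Phi^{-1}(\alpha/\{2(M-k+1)\})$, and we let MRD declare the sign of the residual.

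Put $\Omega=\Sigma^{-1}$, $\omega_j=\Omega_{jj}\geq1$ and $\Gamma_{jk}=\Omega_{jk}/\sqrt{\omega_j\omega_k}$. Let $\rho=\max_{j\ne k}|\Gamma_{jk}|$ and $\ell=\sqrt{2\log M}$. Let $\Theta(a)$ consist of all vectors with $s$ nonzero entries, each of absolute value at least $a$.

THEOREM 6.1. *In (2.2), suppose that $\log s/\log M\to\theta\in(0,1)$ and that $\omega_j\to\omega<\infty$ uniformly in $j$. Suppose also that $s\rho\ell\to0$ and that the operator norm $\|\Sigma\|$ is tame. Put*

$$a^*=\max\Big\{\sqrt{2\log M/\omega},\ \tfrac12\sqrt{2\log s}\Big\},$$

*and fix $\varepsilon\in(0,1)$. If $a\ge(1+\varepsilon)a^*$, the SWB version of MRD has power tending to one uniformly on $\Theta(a)$. If $a\le(1-\varepsilon)a^*$, every procedure with strong FWER control at level $\alpha$ has worst case power at most $\alpha+o(1)$ on $\Theta(a)$.*

PROOF. See Appendix. □

As an example, let $\mathbf X$ be the standardized least squares estimates in a regression with known error variance. Suppose that the $n\times M$ design has independent standard normal entries and that $M/n\to\gamma\in(0,1)$. Then $\omega=1/(1-\gamma)$, $\rho=O_P(\sqrt{\log M/n})$ and $\|\Sigma\|=O_P(1)$. For $\theta<1/2$ the theorem applies conditionally on the design and gives

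$$a^*\sim\sqrt{2\log M}\,\max\{\sqrt{1-\gamma},\sqrt\theta/2\}.$$

The threshold for Holm's procedure is $\sqrt{2\log M}$. Thus the whole gain from correlation survives strong control when $1-\gamma\ge\theta/4$, and a precisely known part survives otherwise.

For the change point model, let $Y_1,\dots,Y_{M+1}$ be independent $N(\nu_i,1)$ variables and put $X_i=(Y_{i+1}-Y_i)/\sqrt2$. Here $\|\Sigma\|\le2$, and rejecting $H_i$ in (2.2) asserts a jump at exactly position $i$. Let $d=\lceil\log M\rceil$. Consider the class of sequences with $s$ jumps of absolute size at least $\Delta$, at distance at least $2d$ from each other and from the ends.

THEOREM 6.2. *Suppose that $d$ is tame and $M\ge4d(s+1)$. If $\Delta-\sqrt{2\log s}\to\infty$, an SWB procedure has power tending to one uniformly on this class. If $\Delta\le(1-\varepsilon)\sqrt{2\log s}$ for a fixed $\varepsilon\in(0,1)$, every procedure with FWER at most $\alpha$ has worst case power at most $\alpha+o(1)$.*

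PROOF. See Appendix. □

Holm's procedure needs jumps of size about $2\sqrt{\log M}$. The ratio of the two thresholds is unbounded when $\log s=o(\log M)$. The error control of SWB does not depend on the spacing assumption.

In the treatments vs. control model all statistics share the control's error, so $\lambda$ is not tame. To cover this case, write

$$\mathbf X=\boldsymbol\mu+\boldsymbol\zeta+\mathbf Z,\qquad\mathbf Z\sim N(\mathbf0,\Sigma).\tag{6.1}$$

Here $\boldsymbol\zeta$ is independent of $\mathbf Z$, has a known law and satisfies $\max_i|\zeta_i|=O_P(1)$. For treatments vs. control, $\Sigma=I$ and the $\zeta_i$ are all equal. Choose a bounded $\tau$ with $P(\max_i\zeta_i>\tau)\le\alpha/2$. Apply one-sided SWB at level $\alpha/2$ to $\mathbf X-\tau\mathbf1$, with covariance $\Sigma$ and base $\phi(\cdot+\tau\mathbf1)$.

THEOREM 6.3. *Under (6.1), this procedure has FWER at most $\alpha$ everywhere. If the assumptions of Theorem 4.1 hold, $\Pi(\phi,\boldsymbol\mu)\to1$ and $2a-L\to\infty$, then its power tends to one. The bounds of Theorem 5.1 remain valid.*

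PROOF. See Appendix. □

We do not claim admissibility for this variant.

**7. FDR control.** For the FDR only a small shift is needed, and no condition on $\Sigma$ arises. Consider (2.2). Put $N(\mathbf x)=\sum_j\phi_j(\mathbf x)$ and

$$e_i(\mathbf x)=\sum_{k\ge1}\frac1{2k(k+1)}\sum_{t=\pm1/k}\frac{\phi_i(\mathbf x-t\mathbf g_i)}{N(\mathbf x-t\mathbf g_i)}\,e^{tx_i-t^2/2}.$$

Reject the largest set $\mathcal R$ such that $e_i\ge1/(\alpha|\mathcal R|)$ for all $i\in\mathcal R$. Such sets are closed under unions. This last step is the e-BH rule [Wang and Ramdas (2022), Ren and Barber (2024)].

THEOREM 7.1. *For every $\Sigma$, $\phi$ and $\boldsymbol\mu$, the FDR is at most $\alpha$. Consider any sequence of problems with $s\ge1$, $\min_{i\in A}|\mu_i|\ge a\to\infty$ and $EN(\mathbf X)\le se^{o(a)}$. Then the average power is at least $\Pi(\phi,\boldsymbol\mu)-o(1)$.*

PROOF. See Appendix. □

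## APPENDIX

PROOF OF LEMMA 4.1. Put $G_i=\mu_i-X_i$ and

$$\Lambda_i=e^{rG_i-r^2/2}1\{G_i\le b\},\qquad\Lambda=s^{-1}\sum_{i\in A}\Lambda_i.$$

We have $Ef(\mathbf X-r\mathbf g_i)=E[f(\mathbf X)e^{rG_i-r^2/2}]$ and $E[e^{rG_i-r^2/2}1\{G_i>b\}]=\bar\Phi(b-r)$. These give the first two assertions.

Dropping the indicators gives $E\Lambda_i\Lambda_j\le e^{r^2\sigma_{ij}}$. Also $\Lambda_i\le e^{rb-r^2/2}\le e^{b^2/2}$ and $E\Lambda_j\le1$. This proves the first inequality in (4.1).

Finally, $\sum_{i,j\in A}\sigma_{ij}^2\le\lambda s$. So at most $\lambda sr^4$ pairs have $r^2\sigma_{ij}>1$, and the second inequality follows. □

PROOF OF LEMMA 4.2. Put $u=r+t$ and $q(\mathbf x)=\psi_i(\mathbf x-u\mathbf g_i)e^{ux_i-u^2/2}$. A translation of $z$ shows that

$$\int q(\mathbf S_i+z\mathbf g_i)\,d\Phi(z)=w_i.$$

Let $\mathbf y=\mathbf x-t\mathbf g_i$, so that $\mathbf x-u\mathbf g_i=\mathbf y-r\mathbf g_i$. Then

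$$V_i^{r,c}(\mathbf y-r\mathbf g_i)=\phi_i(\mathbf y)1\{y_i>c\}e^{-ry_i+r^2/2},$$

while $ux_i-u^2/2=(r+t)y_i+(t^2-r^2)/2$. Keeping one term of (2.6), we obtain

$$\alpha q(\mathbf x)\ge\frac{\alpha}{2k(k+1)}\cdot\frac{\phi_i(\mathbf y)1\{y_i>c\}e^{ty_i+t^2/2}}{V^{r,c}(\mathbf y-r\mathbf g_i)}\ge\chi_i(\mathbf y).$$

Hence the test $\mathbf x\mapsto\chi_i(\mathbf x-t\mathbf g_i)$ has conditional size at most $\alpha w_i$. Lemma 3.1 gives the first inequality in (4.2). The second holds because the total variation distance between the laws of $\mathbf X$ and $\mathbf X-t\mathbf g_i$ is $2\Phi(t/2)-1\le t/2$.

For (4.3), note that

$$E(\phi_i-\chi_i)\le P(X_i\le h)+P\{V^{r,c}(\mathbf X-r\mathbf g_i)>K\}.$$

Apply Lemma 4.1 to $f=1\{V^{r,c}>K\}$, followed by the Cauchy–Schwarz and Markov inequalities. □

PROOF OF THEOREM 4.2. By symmetry, it is enough to bound the loss of $\delta^+$ relative to $\phi^+$ on the positive means. Write $v=v(\phi,\boldsymbol\mu)$. In both cases take $t=\varepsilon$ and $b=L-\varepsilon$.

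Under (i), let $k=\lceil\log s\rceil$ and $c=h=r$. A mean $\mu_j=-m<0$ contributes to (2.5) at most

$$e^{rm}\bar\Phi(r+m)\le e^{-(r^2+m^2)/2}\le e^{-rm}.$$

Thus $EV^{r,r}\le v+se^{-ra}\le v+1$.

Under (ii), choose $k,c,h$ as in the proof of Theorem 4.1. Eventually $r\le L$, so $EV^{r,0}\le v+1+W$.

In each case $a-h\to\infty$, $b-r\to\infty$ and $h\ge L/4$. The right side of (4.3) therefore tends to zero. Use (4.2) and let $\varepsilon\downarrow0$. □

PROOF OF THEOREM 5.1. Passing to subsequences, assume that $2a-L\to u\in[-\infty,\infty)$. The case $u=\infty$ is trivial. Fix a real $z<-u$, and choose $\varepsilon>0$ so that eventually $2a+z\le L-2\varepsilon$.

*Reduction to independence.* We use Theorem 6.1 of Marcus, Spielman and Srivastava (2015). For a symmetric matrix $T$ with zero diagonal and $0<\epsilon<1$, it partitions the indices into $O(\epsilon^{-4})$ blocks $J$ with $\|T_J\|\le\epsilon\|T\|$.

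Apply this to $T=\Sigma_A-I$ with $\epsilon=1/(\lambda L^2)$. We obtain a tame number $N$ of blocks, each satisfying $\Sigma_J\succeq(1-L^{-2})I$. The blocks of size below $s/(NL)$ contain at most $s/L$ indices in all. So it suffices to bound the average power on a block of size $n\ge s/(NL)$, uniformly over such blocks.

Restrict attention to the mean vectors

$$\boldsymbol\mu+\Sigma_{\cdot J}\Sigma_J^{-1}(\boldsymbol\eta-\boldsymbol\mu_J),\qquad\boldsymbol\eta\in\mathbb R^J.$$

Their $J$ coordinates equal $\boldsymbol\eta$. The residual $\mathbf X-\Sigma_{\cdot J}\Sigma_J^{-1}\mathbf X_J$ is independent of $\mathbf X_J$, and its law does not involve $\boldsymbol\eta$. Moreover, $\mathbf X_J$ can be generated by adding independent noise to an $N(\boldsymbol\eta,(1-L^{-2})I)$ vector.

Hence $\phi$ induces a randomized procedure for $n$ independent normal variables, with the same error bounds and the same rejection probabilities on $J$. After rescaling and changing signs, the distribution of interest is the law $P$ of independent $Y_i\sim N(a_i,1)$, where $0<a_i\le a'=a+o(1)$.

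*Hiding true nulls.* We use a sparse mixture, as in Ingster (1997) and Donoho and Jin (2004). Let $v^*$ be the supremum in the first assertion, and put $v^*=0$ when proving the second. Set

$$\kappa=L^2(1+v^*),\qquad p=\kappa e^{(a'+z)^2/2}/n.$$

Eventually $|2a'+z|\le L-\varepsilon$. Since $\kappa$ and $s/n$ are tame,

$$np^2e^{a'^2}=\frac{\kappa^2}n\exp\Big\{\frac{(2a'+z)^2+z^2}2\Big\}\to0.\tag{A.1}$$

In particular $p\to0$. Let $Q$ be the law obtained by replacing each mean by zero, independently with probability $p$. The likelihood ratio $R_i=e^{-a_iY_i+a_i^2/2}$ has $E_PR_i^2=e^{a_i^2}$. Therefore

$$E_P(dQ/dP)^2=\prod_i\{1+p^2(e^{a_i^2}-1)\}\to1,$$

and the total variation distance between $P$ and $Q$ tends to zero.

Under $Q$, given the data and the auxiliary randomization, the events that the individual means are zero are independent. Their odds are $pR_i/(1-p)$. If $Y_i\le a_i+z$, then

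$$R_i\ge e^{\{z^2-(a_i+z)^2\}/2}\ge e^{-(a'+z)^2/2},$$

because $(a_i+z)^2\le\max\{z^2,(a'+z)^2\}$. Such an index is therefore null with posterior probability at least $\kappa/(2n)$.

Let $B$ be the event that at least $n/L$ such indices are rejected. On $B$, the posterior expected number of type I errors is at least $L(1+v^*)/2$. The posterior probability of some type I error is at least $1-e^{-L/2}$. Thus $Q(B)\le2/L$ under the first assumption, and $Q(B)\le\alpha+o(1)$ under the second. The same bounds hold for $P(B)$, up to $o(1)$.

Under $P$, the fraction of indices with $Y_i>a_i+z$ tends in probability to $\bar\Phi(z)$. The average power on the block is consequently at most

$$P(B)+\{1-P(B)\}\bar\Phi(z)+o(1).$$

Let $z\uparrow-u$. □

VERIFICATION OF REMARK 5.1. Repeat the second part of the last proof with $n=s$ and $a'=a$, giving the means independent fair signs under $P$. Now $R_i=e^{a^2/2}/\cosh(aY_i)$, so $E_PR_i^2\le e^{a^2/2}$. Also $R_i\ge e^{-(a+z)^2/2}$ when $|Y_i|\le a+z$. In place of (A.1) we need $\kappa^2e^{(a+z)^2+a^2/2}/s\to0$, and this holds for every fixed $z$. The power averaged over signs is thus at most $\alpha+2\bar\Phi(z)+o(1)$. Let $z\to\infty$. □

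PROOF OF THEOREM 6.1. The first stage residuals are $U_j=(\Omega\mathbf X)_j/\sqrt{\omega_j}$. Thus $\mathbf U=\Gamma\mathbf m+\boldsymbol\xi$, where $m_j=\sqrt{\omega_j}\mu_j$ and $\boldsymbol\xi\sim N(\mathbf0,\Gamma)$. By block inversion, the residuals after removal of a set $D$ are

$$U_j^D=\frac{U_j-\Gamma_{jD}\Gamma_{DD}^{-1}\mathbf U_D}{(1-\Gamma_{jD}\Gamma_{DD}^{-1}\Gamma_{Dj})^{1/2}}.$$

They do not depend on $\mathbf m_D$, which we may set to zero in this formula.

The event $F_1=\{\max_j|\xi_j|\le3\ell\}$ fails with probability at most $2M^{-8}$. For $|D|\le2s$, the absolute row sums of $\Gamma_{DD}^{-1}$ are eventually at most 2. Put $m^*=\max_{j\notin D}|m_j|$. On $F_1$ it follows that

$$\max_{j\notin D}|U_j^D-m_j-\xi_j|=O\{s\rho(m^*+\ell)\}.\tag{A.2}$$

Also $C_k=\ell+o(1)$ uniformly for $k\le2s+1$. Hence there is a deterministic $\eta\downarrow0$ such that the following hold on $F_1$ whenever $|D|\le2s$:

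(a) an index $j$ rejected with sign $\pm$ satisfies $\pm(m_j+\xi_j)\ge\ell-\eta$;

(b) if MRD stops, every remaining $j$ satisfies $|m_j+\xi_j|\le\ell+\eta$.

Indeed, if $m^*\le10\ell$, the error in (A.2) is $o(1)$. If $m^*>10\ell$, the error is $o(m^*)$ and the largest absolute residual is at least $(0.7-o(1))m^*$. In that case MRD continues and (a) holds.

Let $F_2$ be the event that fewer than $s$ indices have $|\xi_j|\ge\ell-\eta$. A signed sum of $s$ of the $\xi_j$ has variance at most $s(1+s\rho)$. A union bound gives

$$P(F_2^c)\le(2eM/s)^s\exp\Big\{-\frac{s(\ell-\eta)^2}{2(1+s\rho)}\Big\}=\big(M^{-\theta+o(1)}\big)^s.$$

So $F=F_1\cap F_2$ eventually has $P(F^c)\le3M^{-8}$. On $F$, (a) forces MRD to stop with fewer than $2s$ rejections. Its expected number of type I errors is therefore at most

$$2M\bar\Phi(\ell-\eta)+MP(F^c)\le2e^{\eta\ell}+1,$$

which is tame.

Suppose that $a\ge(1+\varepsilon)a^*$. Then eventually $|m_j|\ge(1+\varepsilon/2)\ell$ on $A$, and (a) and (b) show that the power of MRD tends to one. Since $|m_j|\ge|\mu_j|$ and eventually $L\le\ell-\eta$, each term of $W$ is at most

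$$e^{L|\mu_j|}\Big[\bar\Phi(|\mu_j|+\ell-\eta)+\{P(F^c)\bar\Phi(|\mu_j|)\}^{1/2}\Big]\le e^{-(\ell-\eta)^2/2}+2s^2M^{-4}.$$

Hence $W\to0$, and Theorem 4.2(ii) gives the first assertion.

For the converse, Theorem 5.1 covers $a\le(1-\varepsilon)L/2$. Suppose then that $a\le(1-\varepsilon)\ell/\sqrt\omega$. Put $r=(1-\varepsilon/2)\ell$, and consider vectors whose nonzero entries are $\mu_j=r/\sqrt{\omega_j}$. Those with $s$ nonzero entries eventually belong to $\Theta(a)$.

Fix a support $A'$ of size $s-1$. Let $f$ be the probability, given the data, of some rejection outside $A'$. At this parameter point $Ef\le\alpha$. Adding $j$ to the support shifts $\mathbf U$ by $r$ times the $j$th column of $\Gamma$.

Apply Lemma 4.1 to $-\mathbf U$ and the complement of $A'$, with $b=(1-\varepsilon/4)\ell$. Then $E\Lambda\to1$ and

$$E\Lambda^2\le e^{\ell^2\rho}+e^{b^2/2}/(M-s)\to1.$$

So $\Lambda\to1$ in mean square. The probability of rejecting the added index, averaged over $j\notin A'$, is therefore at most $\alpha+o(1)$. Averaging also over $A'$ gives the same bound for the mean of $\Pi$ over all supports of size $s$. □

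PROOF OF THEOREM 6.2. For $d\le i\le M+1-d$, let $\bar Y_i^-$ be the average of $Y_{i-d+1},\dots,Y_i$, and let $\bar Y_i^+$ be the average of $Y_{i+1},\dots,Y_{i+d}$. The base procedure rejects $H_i$ for those $i$ in this range with

$$\min\{|\bar Y_i^+-\bar Y_i^-|,\ |Y_{i+1}-\bar Y_i^-|,\ |\bar Y_i^+-Y_i|\}>L.$$

This is a function of $\mathbf X$. The window of $2d$ observations contains at most one jump.

If it contains none, the first contrast is $N(0,2/d)$, and the rejection probability is at most $2/M$. If $H_i$ is true but the window contains a jump, one of the other two contrasts is $N(0,1+1/d)$. Since $d\ge\log s$, the rejection probability is then at most $2e/s$. There are at most $2ds$ such indices. Thus $v\le2+4ed$, which is tame.

At a jump, each contrast has mean equal to the jump and variance at most 2. So the base procedure has power tending to one when $\Delta-L\to\infty$. Theorem 4.2(i) applies with $a=\Delta/\sqrt2$.

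For the converse we may take $\Delta=(1-\varepsilon)L$. Place the $k$th jump, of size $\Delta$, at $4dk$ or $4dk+1$ according to independent fair coins. Each coin affects the mean of just one observation, so the coins are independent a posteriori. The absolute log posterior odds of a coin are at most $\Delta^2/2+\Delta|Z_k|$, where $Z_k$ is standard normal.

Call a pair of positions ambiguous if both posterior probabilities are at least $L^2/s$. The expected number of other pairs is $o(s)$. If a procedure rejects within at least $s/L$ ambiguous pairs, its posterior probability of a type I error is at least $1-e^{-L}$. This event must therefore have probability at most $\alpha+o(1)$. The average power is then at most $\alpha+o(1)$. □

PROOF OF THEOREM 6.3. Given $\boldsymbol\zeta$, the vector $\tilde{\mathbf X}=\mathbf X-\tau\mathbf1$ is normal with covariance $\Sigma$. If $\max_i\zeta_i\le\tau$, its mean is nonpositive at every true hypothesis. Theorem 3.1 gives FWER at most $\alpha/2+\alpha/2$.

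For the power, fix $D>0$ and let $G=\{\max_i|\zeta_i-\tau|\le D\}$. Choose $k,c,h$ as in the proof of Theorem 4.1, and take $b=L-1$ and $t=4D+1$. On $G$, the conditional means on $A$ are at least $a-D$, and eventually

$$E(V^{r,0}\mid\boldsymbol\zeta)\le e^{LD}\{v(\boldsymbol\zeta)+1\}.$$

Here $v(\boldsymbol\zeta)$ is the conditional expected number of base rejections outside $A$, and its mean is tame.

Since $e^{th}=e^{LD+L/4}$, the conditional version of (4.3), integrated over $G$, tends to zero. As the base has power tending to one,

$$s^{-1}\sum_{i\in A}E[1_G\{1-\chi_i(\tilde{\mathbf X})\}]\to0.$$

By a change of measure and the Cauchy–Schwarz inequality,

$$E\{1-\chi_i(\tilde{\mathbf X}-t\mathbf g_i)\mid\boldsymbol\zeta\}\le e^{t^2/2}\big[E\{1-\chi_i(\tilde{\mathbf X})\mid\boldsymbol\zeta\}\big]^{1/2}.$$

The first inequality in (4.2) now shows that the power is at least $P(G)-o(1)$. Let $D\to\infty$.

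Finally, adding $\boldsymbol\zeta$ is a randomization of the model of Section 2, so Theorem 5.1 still applies. □

PROOF OF THEOREM 7.1. By (2.3), $Ee_i=E(\phi_i/N)$ when $\mu_i=0$. The false discovery proportion is at most $\alpha\sum_{i\notin A}e_i$, whose expectation is at most $\alpha$.

For the power, fix $k$. For $i\in A$, put $t_i=\operatorname{sgn}(\mu_i)/k$ and $\mathbf Y^i=\mathbf X-t_i\mathbf g_i$. Let $\mathcal G$ be the set of $i\in A$ for which

$$\phi_i(\mathbf Y^i)\ge1/k,\qquad t_iY^i_i\ge a/(2k),\qquad N(\mathbf Y^i)\le se^{a/(4k)}.$$

With $\mathbf X$ in place of $\mathbf Y^i$, the first condition has probability at least $E\phi_i-1/k$. The other two then have probability $1-o(1)$, uniformly in $i$. The shift changes the probability of any event by at most $1/(2k)$. Hence

$$E|\mathcal G|/s\ge\Pi(\phi,\boldsymbol\mu)-3/(2k)-o(1).$$

Every $i\in\mathcal G$ has $e_i\ge e^{a/(4k)}/\{2k^2(k+1)s\}$. So $\mathcal G\subset\mathcal R$ unless

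$$|\mathcal G|<2k^2(k+1)se^{-a/(4k)}/\alpha=o(s).$$

The power is thus at least $\Pi(\phi,\boldsymbol\mu)-3/(2k)-o(1)$. Let $k\to\infty$. □
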